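# A Short Proof of the Tipping Dichotomy for Repeat Consumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the recency model of Anderson, Kumar, Tomkins, and Vassilvitskii, in which a finite history is extended forever by copying the item from $i$ steps back with probability proportional to $w_i$. For non-increasing weights, they showed that a finite total weight gives one item a positive probability of taking over, while an infinite total weight gives every item infinitely many copies in expectation. We prove each half with one telescoping product. The resulting statements are also stronger: the first half has a better bound and needs no monotonicity, and the second holds with probability one.

**Categories and Subject Descriptors**

G.3 [**Mathematics of Computing**]: Probability and Statistics—*Stochastic Processes*

**Keywords**

Copying process; recency; tipping; telescoping product

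## 1. INTRODUCTION

A listener who picks each song from among those she has already heard, favoring the recent ones, may end up playing a single song forever. When this happens, her consumption is said to *tip*. Whether it can happen depends on how quickly her memory fades.

Anderson et al. [1] made this precise. In their model, the item from $i$ steps back is copied with probability proportional to a non-increasing weight $w_i$. Their main theoretical result, Lemmas 1 and 2 of [1], is a dichotomy governed by the convergence of $\sum_i w_i$. In this paper, we give a simpler proof of it. Writing $W_n=w_1+\cdots+w_n$, we use one observation: the probability that a step avoids the oldest positions is a ratio of two of the $W_n$, and these ratios cancel when multiplied over time.

**Summable weights.** The proof in [1] bounds the tipping probability by an infinite product. It then shows that the factors are monotone, takes logarithms, applies a linear bound on $\log(1-x)$ with a suitably chosen slope, and estimates a double sum. We start from the same product and evaluate it exactly, so none of these four steps is needed.

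**Non-summable weights.** The proof in [1] splits the expected number of copies into blocks at recursively defined breakpoints, bounds the weight of each block from both sides, and compares with a harmonic series. We bound instead the probability that a position is never copied again. This takes one line, and shows that for non-increasing weights the number of copies is infinite almost surely. The difference matters, since an infinite expectation does not by itself rule out tipping.

Both proofs use only independence and the countable additivity of probability.

## 2. RELATED WORK

**Copying models of consumption.** The model, the dichotomy, and the event that we use to force tipping all come from [1], which contains the only earlier proof of the full dichotomy that we know of. Copying models go back to Simon [9]. Benson, Kumar, and Tomkins developed related models for item lifetimes [2] and for sequences of sets [3]. Chierichetti, Kumar, and Tomkins [4] studied limiting behavior under power law weights, and showed that a single item takes over when the exponent exceeds 2. We cite [2–4] for their models and results; our step-by-step comparison of proofs is with [1].

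**Processes with long memory.** Hammond and Sheffield [7] analyze a copying process with summable weights and an infinite past. Events on which the future never consults the distant past are a standard tool in this area; see the regeneration construction of Comets, Fernández, and Ferrari [5]. Tang, Wang, and Wu [10, Lemma 3.3] estimate a similar event for exponential weights by bounding each factor of a product separately. For general summable weights, that approach yields $\prod_{i\ge1}W_i/W_\infty$, which is positive only when $\sum_i i\,w_i<\infty$. Canceling first leaves finitely many factors, and so covers all summable weights.

**Divergent series.** The identity $1-w_n/W_n=W_{n-1}/W_n$ is classical. It gives a familiar proof of the Abel–Dini theorem that $\sum_n w_n/W_n$ diverges whenever $\sum_n w_n$ does (see [8] for the theorem). We borrow this device for Lemma 2. Our contribution is to notice that cancellation settles both halves of the dichotomy.

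## 3. THE RECENCY MODEL

We first define the process, then prove the dichotomy, and finally record two consequences for quickly decaying weights.

### 3.1 Description of the model

Fix non-negative weights $w_1,w_2,\ldots$ with $w_1>0$. Let $W_n=\sum_{i\le n}w_i$ and $W_\infty=\sum_{i\ge1}w_i$.

The process starts from a history of $h\ge1$ items $y_1,\ldots,y_h$. For each $n\ge h$, *step $n$* picks a position $k\in\{1,\ldots,n\}$ with probability
$$\frac{w_{n+1-k}}{W_n}$$
and *copies* it, setting $y_{n+1}=y_k$. The positions picked at different steps are independent. As in [1, Section 4.3], no novel items arrive after the initial history.

The item consumed at time $t\ge0$ is $x_t=y_{h+t}$. For $\tau\ge0$, let
$$p_\tau=\Pr[\,x_{\tau+j}=x_\tau\text{ for all }j>0\,].$$
The process *tips* if this event occurs for some $\tau$.

### 3.2 Tipping behavior

Suppose the weights are non-increasing and the history contains two distinct items. The dichotomy says that tipping has positive probability if $W_\infty<\infty$, and probability zero if $W_\infty=\infty$. The next two lemmas give the precise statements, and contain Lemmas 1 and 2 of [1], respectively.

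LEMMA 1. *If $W_\infty<\infty$, then for every $\tau\ge0$,*
$$p_\tau\;\ge\;\prod_{i=1}^{\tau+h-1}\frac{W_i}{W_\infty}\;\ge\;\exp\left(-(\tau+h+1)\frac{W_\infty^2}{w_1W_{\tau+h}}\right).$$

PROOF. Let $b=\tau+h-1$, so that $x_\tau=y_{b+1}$, and call the positions $1,\ldots,b$ *old*. If steps $b+1,b+2,\ldots$ all avoid the old positions, then by induction they all produce $x_\tau$.

Step $b+j$ avoids the old positions exactly when it picks one of the $j$ most recent ones, which has probability $W_j/W_{b+j}$. Hence the first $N$ of these steps all avoid them with probability
$$\prod_{j=1}^{N}\frac{W_j}{W_{b+j}}\;=\;\prod_{i=1}^{b}\frac{W_i}{W_{N+i}}.$$
(Cross-multiplying gives $W_1W_2\cdots W_{N+b}$ on both sides.) Letting $N\to\infty$ proves the first inequality.

The second holds because each of the $b$ factors is at least $w_1/W_\infty\ge e^{-W_\infty/w_1}$, and $b\le(\tau+h+1)W_\infty/W_{\tau+h}$. □

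LEMMA 2. *If $w_i\ge w_{i+1}$ for all $i$ and $W_\infty=\infty$, then almost surely every position is copied infinitely many times. In particular, every position has infinitely many copies in expectation, and if the history contains two distinct items, then almost surely the process does not tip.*

PROOF. Fix a position $k$ and an integer $m\ge\max(k,h)$. A step $n>m$ copies position $k$ with probability $w_{n+1-k}/W_n\ge w_n/W_n$, so it misses $k$ with probability at most $W_{n-1}/W_n$. Hence steps $m+1,\ldots,N$ all miss $k$ with probability at most
$$\prod_{n=m+1}^{N}\frac{W_{n-1}}{W_n}\;=\;\frac{W_m}{W_N},$$
which tends to $0$ as $N\to\infty$. So position $k$ is almost surely copied after step $m$. There are countably many pairs $(k,m)$, so almost surely this holds for all of them. □

This completes the proof of the dichotomy.

We make three remarks on Lemma 1. First, the definition gives $p_\tau\ge p_0$, so
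$$p_\tau\ge(w_1/W_\infty)^{h-1}\qquad\text{for all }\tau\ge0.$$
Thus, for fixed weights and history, the assertion $p_\tau=\Omega(1)$ of [1] holds uniformly in $\tau$.

Second, the product bound is attained. If $y_h$ differs from all earlier items of the history, then copying any earlier position prevents tipping from time $0$, and so $p_0=\prod_{i<h}W_i/W_\infty$.

Third, the calculation in [1] counts $\tau+h$ old positions, one more than we do. Our proof gives the same exponential bound under that convention, on taking $b=\tau+h$.

### 3.3 Quickly decaying weights

The results of this subsection are not needed for the dichotomy. They follow from Lemma 1 and the inequality $\log(1+z)\le z$, which gives
$$\log\frac{W_\infty}{W_i}\;\le\;\frac{W_\infty-W_i}{W_i}\;\le\;\frac{W_\infty-W_i}{w_1}.\tag{1}$$

Lemma 3 of [1] refines the tipping bound for power laws. As printed, it bounds $p_\tau$ from below by a quantity that is unbounded in $\tau$ when $1<\alpha<2$. The last line of its proof shows that a bound on $\log p_\tau$ is intended. We recover that bound with an explicit constant.

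LEMMA 3. *If $w_i\propto i^{-\alpha}$ with $\alpha>1$, then for every $\tau\ge0$,*
$$\log p_\tau\;\ge\;-\frac1{\alpha-1}\left(1+\frac{(\tau+h)^{2-\alpha}-1}{2-\alpha}\right),$$
*where the inner fraction is read as $\log(\tau+h)$ when $\alpha=2$.*

PROOF. Rescale so that $w_i=i^{-\alpha}$. Then $w_1=1$ and
$$W_\infty-W_i\le\int_i^\infty z^{-\alpha}\,dz=\frac{i^{1-\alpha}}{\alpha-1}.$$
By Lemma 1 and (1),
$$-\log p_\tau\;\le\;\frac1{\alpha-1}\sum_{i=1}^{\tau+h}i^{1-\alpha}\;\le\;\frac1{\alpha-1}\left(1+\int_1^{\tau+h}z^{1-\alpha}\,dz\right).$$
Evaluating the integral gives the claim. □

Finally, the introduction of [1] says informally that a single item survives when the weights fall quickly. We confirm this when the weights have a finite first moment. This case includes power laws with exponential cutoff, as well as power laws with $\alpha>2$, for which the conclusion is due to [4].

Here we use Lévy's zero–one law [6, Section 4.6]: if an event $A$ is determined by random variables $y_1,y_2,\ldots$, then $\Pr[A\mid y_1,\ldots,y_n]$ converges almost surely to the indicator of $A$.

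LEMMA 4. *If $\sum_i i\,w_i<\infty$, then the process tips almost surely.*

PROOF. Let $A$ be the event that the process tips, and let $n\ge h$. Given $y_1,\ldots,y_n$, the rest of the sequence follows the same model with a history of length $n$. By Lemma 1 and (1),
$$\Pr[A\mid y_1,\ldots,y_n]\;\ge\;\exp\left(-\frac1{w_1}\sum_{i\ge1}(W_\infty-W_i)\right)=\exp\left(-\frac1{w_1}\sum_{j\ge1}(j-1)w_j\right).$$
The right side is positive and does not depend on $n$. By Lévy's law, the indicator of $A$ is almost surely positive, and hence equal to $1$. □

## 4. CONCLUSIONS

We proved the tipping dichotomy for the recency model with two telescoping products. For summable weights, the first product gives a lower bound on the tipping probability that improves on the original and is attained for suitable histories. For non-increasing, non-summable weights, the second shows that almost surely every position is copied infinitely often. The first product also yields the power law bound and, when the weights have a finite first moment, almost sure tipping.
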